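\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\LG}{\mathrm{LG}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}

\title{Pole Assignment by Symmetric Feedback of Bounded Rank:\\
Real Solutions and Galois Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strictly proper symmetric and Hamiltonian $n\times n$ transfer functions under static symmetric feedback of rank at most $\rho$. For generic systems we determine the largest McMillan degree that allows arbitrary pole assignment by complex gains, and we count the gains at that degree. For $\rho=n$ the count is a theorem of Helmke, Rosenthal and Wang. At the critical degree, and for all $2\le\rho\le n$, we then prove two refinements. The Galois group of the problem for a generic system is the full symmetric group. Furthermore, every even number from zero to the complex count is the number of real gains on an open set of real systems and pole configurations. For symmetric systems this holds for each value of the Cauchy--Maslov index, and in particular for $RC$ networks.
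\end{abstract}

\section{Introduction}

To assign the poles of a linear system by static output feedback one has to solve a system of polynomial equations for the gain matrix. Hermann and Martin~\cite{HM} showed that a count of parameters decides the generic solvability of these equations over the complex numbers. Brockett and Byrnes~\cite{BB} identified the number of solutions in the critical case with the degree of a Grassmannian. Such a count leaves two questions open: how many of the gains can be real, and whether there is a formula for them. For unstructured systems the first question was studied by Rosenthal and Sottile~\cite{RS} and by Eremenko and Gabrielov~\cite{EG1}, among others. Byrnes and Stevens~\cite{BS} approached the second through the Galois group of the equations. Gains confined to a subvariety were treated, again for unstructured systems, by Kim, Rosenthal and Wang~\cite{KRW}.

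The transfer function of a reciprocal electrical network is symmetric, $G(s)^t=G(s)$, and that of a Hamiltonian system satisfies $G(-s)^t=G(s)$. Symmetric gains preserve both properties. Helmke, Rosenthal and Wang~\cite{HRW} proved that a generic $n\times n$ symmetric transfer function of McMillan degree $\binom{n+1}2$, or a generic Hamiltonian one of twice that degree, has
\begin{equation}\label{dn}
d(n)=\frac{\binom{n+1}2!}{\prod_{i=0}^{n-1}(2i+1)^{n-i}}
\end{equation}
complex symmetric gains for given closed loop poles, counted with multiplicity. This number is the degree of the Lagrangian Grassmannian. Real gains need not exist~\cite{MH}. Hillar and Sottile~\cite{HS} obtained the analogous count for skew-symmetric systems, and for that class they also found a system with only real gains for real poles. Their example comes from the flags osculating a rational normal curve. On the Lagrangian Grassmannian these flags behave differently: Sottile~\cite{So} used them to produce instances with no real solution. Purbhoo~\cite{Pu} proved a reality theorem for a Wronski map that sends the Lagrangian Grassmannian to even polynomials. His theorem is the closest antecedent of our result on Hamiltonian systems, in the case where the rank is unrestricted and all gains are real.

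This paper strengthens the theorem of~\cite{HRW} in three ways. First, we allow a bound $\rho$ on the rank of the gain, that is, on the number of scalar feedback channels. Let $N=\rho(2n-\rho+1)/2$. For a generic symmetric system of degree $\delta$, complex symmetric gains of rank at most $\rho$ assign every monic polynomial of degree $\delta$ if and only if $\delta\le N$. For Hamiltonian systems and even polynomials the condition is $\delta\le 2N$. At the critical degree we give a product formula for the number $d(n,\rho)$ of gains, with $d(n,n)=d(n)$.

Second, at the critical degree and for $\rho\ge2$, the Galois group of these gains is the full symmetric group when the system is generic. If also $n\ge3$, it follows that no gain can be expressed by radicals in the coefficients of the desired polynomial.

Third, again at the critical degree and for $\rho\ge2$, we determine which numbers of real gains are possible when the complex gains are distinct. They are exactly $0,2,4,\dots,d(n,\rho)$. All of them occur for every system in a suitable open set of real systems, as the desired poles vary. In the symmetric case such an open set exists for every Cauchy--Maslov index, with open and closed loop poles on the negative real axis. For instance, there is an $RC$ $n$-port of degree $\binom{n+1}2$ on which $d(n)$ different positive definite gains produce the same poles. These are statements about open sets of real data; we make no claim of real solvability for a generic real system.

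The real solutions come from an explicit system whose poles have widely different magnitudes, and they are labelled by shifted tableaux. The idea of separating scales so that solutions correspond to tableaux is due to earlier work on Schubert calculus, see~\cite{HSS,So,EG2,Pu}. The additional difficulty here is that the incidence conditions cannot be chosen independently. They must all come from one transfer function of prescribed degree and index. The Galois group and the intermediate real counts both follow from a description of the branch locus. For this we use the classical principle that a double root can be read off from the tangent hyperplane to the discriminant~\cite{GKZ}, together with the monodromy method of Harris~\cite{Ha}.

\section{Symmetric and Hamiltonian realizations}\label{sec2}

This section sets up a notation that covers both symmetries. All transfer functions are strictly proper, of size $n\times n$ and of McMillan degree $\delta\ge1$. We put $e=1$ in the symmetric case and $e=2$ in the Hamiltonian case, and write $\delta=em$. The space of complex symmetric $k\times k$ matrices is denoted by $\Sym(k)$.

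Fix an invertible $\delta\times\delta$ matrix $\Omega$ that is symmetric if $e=1$ and skew-symmetric if $e=2$. Over $\C$ any two choices are congruent, so the choice matters only for real systems. A pair $(H,B)$ in
\[
\cX=\Sym(\delta)\times\C^{\delta\times n}
\]
defines the system $\Omega\dot x=-Hx+Bu$, $y=B^tx$, with transfer function
\begin{equation}\label{real}
G(s)=B^t(s\Omega+H)^{-1}B .
\end{equation}
In this notation the known realization theory reads as follows; see \cite[Section~2]{HRW} and \cite[Proposition~7 and Corollary~8]{HS}.

\begin{prop}
The complex symmetric (respectively Hamiltonian) transfer functions of degree $\delta$ form a smooth irreducible variety. The minimal realizations form a Zariski open subset of $\cX$, which \eqref{real} maps onto this variety.
\end{prop}

A property is \emph{generic} if it holds on a nonempty Zariski open set. The image of a dense open set under a dominant morphism contains a dense open set. Hence a property of $G$ is generic as soon as it holds for generic $(H,B)$.

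The feedback $u=-Fy+v$ with $F\in\Sym(n)$ replaces $H$ by $H+BFB^t$. The closed loop characteristic polynomial
\[
\varphi_F(s)=\det\bigl(sI+\Omega^{-1}(H+BFB^t)\bigr)
\]
lies in the affine space
\[
\cP=\{\psi(s^e)\mid \psi\text{ monic of degree }m\}\cong\C^m .
\]
For a minimal realization, $\varphi_F$ is the pole polynomial of $G$ multiplied by $\det(I+FG(s))$. It therefore depends only on $G$ and $F$, and it does so continuously.

We will use two operations on realizations. For $e=1$, replacing $H$ by $H+c\Omega$ replaces $s$ by $s+c$ in $G$ and in every $\varphi_F$. Also, a symmetric realization $(\Omega,H,B)$ of order $m$ gives a Hamiltonian realization of order $2m$,
\begin{equation}\label{double}
\Omega'=\begin{bmatrix}0&-I\\ I&0\end{bmatrix},\qquad
H'=\begin{bmatrix}H&0\\0&\Omega^{-1}\end{bmatrix},\qquad
B'=\begin{bmatrix}B\\0\end{bmatrix}.
\end{equation}
Taking a Schur complement shows that its transfer function is $G(s^2)$ and that its closed loop polynomials are $\varphi_F(s^2)$.

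Real transfer functions of fixed degree carry their usual manifold topology. A real symmetric transfer function has a \emph{Cauchy--Maslov index} $\kappa\in\{-\delta,-\delta+2,\dots,\delta\}$, see~\cite{BA}. If $G$ has $\delta$ distinct real poles, its residues have rank one, and $\kappa$ is the number of positive semidefinite residues minus the number of negative semidefinite ones. If these poles are negative and $\kappa=\delta$, then $G$ is an $RC$ impedance matrix.

\section{Main results}

For $1\le\rho\le n$ let $Z\subset\Sym(n)$ be the set of matrices of rank at most $\rho$. It is an irreducible variety of dimension
\[
N=n+(n-1)+\dots+(n-\rho+1)=\rho(2n-\rho+1)/2 .
\]

\begin{prob}\label{problem}
Given a symmetric or Hamiltonian transfer function $G$ and a polynomial $\varphi\in\cP$, find all $F\in Z$ with $\varphi_F=\varphi$.
\end{prob}

The solutions form a fiber of the \emph{pole placement map} $\chi:F\mapsto\varphi_F$. A solution is \emph{simple} if it is a smooth point of the variety of gains and $d\chi$ is bijective there. When $\chi$ is finite and surjective, the \emph{multiplicity} of a solution is the local degree of $\chi$.

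Four lemmas precede the first theorem. In order to treat all $m\le N$ at once we work with a larger family of varieties of gains. Let $\nu=(\nu_1>\dots>\nu_\ell>0)$ be a strict partition of $m$ with $\nu_1\le n$. Its \emph{cells} are the pairs $(r,i)$ with $1\le r\le\ell$ and $1\le i\le\nu_r$. A \emph{tableau} is a bijection $\tau$ from the cells to $\{1,\dots,m\}$ such that
\begin{equation}\label{tab}
\tau(r,i)<\tau(r,i+1),\qquad \tau(r,i+1)<\tau(r+1,i)
\end{equation}
whenever the cells involved exist. These are the standard shifted tableaux of shape $\nu$. By the formula of Schur and Thrall~\cite{Th} their number is
\[
g^\nu=\frac{m!}{\nu_1!\cdots\nu_\ell!}\prod_{r<r'}\frac{\nu_r-\nu_{r'}}{\nu_r+\nu_{r'}} .
\]
We put $d_\nu=2^{m-\ell}g^\nu$. For a point $a=(a_{ri})\in(\C^*)^m$, with coordinates indexed by the cells, let
\begin{equation}\label{chart}
F(a)=\sum_{r=1}^\ell a_{r1}u_ru_r^t,\qquad
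u_r=(1,\ a_{r2},\ a_{r2}a_{r3},\ \dots,\ a_{r2}\cdots a_{r\nu_r},\ 0,\dots,0)^t\in\C^n .
\end{equation}
Let $Z_\nu$ be the closure of the set of these matrices in $\Sym(n)$. Sending $F$ to its graph $\{(x,Fx)\}$ embeds $\Sym(n)$ as a dense open subset of the Lagrangian Grassmannian $\LG(n)$. Let $\overline Z_\nu$ be the closure of $Z_\nu$ in $\LG(n)$.

\begin{lem}\label{lem-chart}
The map $a\mapsto F(a)$ is an isomorphism of $(\C^*)^m$ onto an open subset of $Z_\nu$, and $F(a)$ is real if and only if $a$ is real. The degree of $\overline Z_\nu$ in the Pl\"ucker embedding is $d_\nu$.
\end{lem}

\begin{proof}
Only the first summand in \eqref{chart} contributes to column $\nu_1$ of $F(a)$. If $f$ is this column, that summand equals $ff^t/f_{\nu_1}$. Subtracting it and repeating, we recover all summands, and their first rows give the $a_{ri}$. Thus the map has a rational left inverse with real coefficients, which is regular at every $F(a)$. By density it is also a right inverse on the open subset of $Z_\nu$ where it is regular with values in $(\C^*)^m$. This proves the first sentence.

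Let $\mu$ be the strict partition whose parts are the elements of $\{1,\dots,n\}$ that are not parts of $\nu$. The spaces $V_i=\{(x,0)\mid x_1=\dots=x_{i-1}=0\}$ form an isotropic flag with $\dim V_i=n+1-i$. On $V_i$ we have $u_r^tx=0$ whenever $\nu_r<i$. Hence the graph of $F(a)$ meets $V_i$ in dimension at least
\[
n+1-i-\#\{r\mid\nu_r\ge i\}=\#\{r\mid\mu_r\ge i\}.
\]
These inequalities define the Schubert variety indexed by $\mu$. It is irreducible of dimension $\binom{n+1}2-|\mu|=m$, so it equals $\overline Z_\nu$.

We now use two standard facts on the cohomology of $\LG(n)$, see~\cite{HB,Pr}. The Schubert classes indexed by $\mu$ and $\nu$ are dual under the intersection pairing. Multiplying a Schubert class by the hyperplane class adds one cell in all ways that give a strict partition with parts at most $n$; the coefficient is $1$ if the cell starts a new row and $2$ otherwise. So the degree of $\overline Z_\nu$ is the coefficient of the class of $\nu$ in the $m$th power of the hyperplane class, and this coefficient is $2^{m-\ell}g^\nu$.
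\end{proof}

As in~\cite{BB,HRW}, the pole placement map extends to a linear projection. To a Lagrangian subspace spanned by the columns of $\left[\begin{smallmatrix}F_1\\F_2\end{smallmatrix}\right]$ we attach
\[
p(s)=\frac1{\det\Omega}\det\begin{bmatrix}s\Omega+H&BF_2\\-B^t&F_1\end{bmatrix}.
\]
This polynomial is linear in the Pl\"ucker coordinates. If $F_1$ is invertible, then $p=\det F_1\cdot\varphi_F$ with $F=F_2F_1^{-1}$. By continuity, $p$ is always a polynomial in $s^e$ of degree at most $\delta$ in $s$, and its coefficient of $s^\delta$ is $\det F_1$.

\begin{defn}
The pair $(H,B)$ is \emph{nondegenerate} for $\nu$ if $p$ is a nonzero polynomial at every point of $\overline Z_\nu$. The set of such pairs is denoted by $\cX^\circ$.
\end{defn}

\begin{lem}\label{lem-finite}
The set $\cX^\circ$ is Zariski open, and the map
\[
\Phi:\cX^\circ\times Z_\nu\longrightarrow\cX^\circ\times\cP,\qquad (H,B,F)\longmapsto(H,B,\varphi_F)
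\]
is finite. For each pair in $\cX^\circ$ the map $\chi:Z_\nu\to\cP$ is finite and surjective of degree $d_\nu$. If, for some pair in $\cX$, a fiber of $\chi:Z_\nu\to\cP$ contains $d_\nu$ isolated points, then this fiber has no further points and the pair lies in $\cX^\circ$.
\end{lem}

\begin{proof}
Openness holds because $\overline Z_\nu$ is projective. For a nondegenerate pair, $p$ defines a linear projection $\overline Z_\nu\to\mathbb P^m$ without base points. Such a projection is finite and surjective of degree $\deg\overline Z_\nu$ \cite[Corollary~5.6]{Mu}. The family of these projections over $\cX^\circ$ is proper with finite fibers, hence finite. The preimage of $\cP\subset\mathbb P^m$ is the locus $\det F_1\ne0$, which is $Z_\nu$. This gives the assertions on $\Phi$ and $\chi$.

For any pair and any $\varphi\in\cP$, the condition $p\in\C\varphi$ defines a linear section of $\overline Z_\nu$. This section is the disjoint union of $\chi^{-1}(\varphi)$, which is open in it, and the locus $p=0$. By the refined B\'ezout theorem \cite[Example~12.3.1]{Fu}, a linear section of a variety of degree $d_\nu$ has at most $d_\nu$ irreducible components. So $d_\nu$ isolated points exhaust it.
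\end{proof}

We now construct a symmetric system for which all solutions can be located. It depends on signs $\epsilon_1,\dots,\epsilon_m\in\{\pm1\}$ and on a large real number $q$:
\begin{equation}\label{example}
\sigma_j=\epsilon_jq^{-(4n+1)j},\qquad \Omega^{-1}=\diag(\sigma_1,\dots,\sigma_m),\qquad H=I,\qquad B_{ji}=q^{2ij}.
\end{equation}
If $b_j^t$ is row $j$ of $B$, its transfer function is
\[
G(s)=\sum_{j=1}^m\frac{\sigma_j\,b_jb_j^t}{s+\sigma_j}.
\]
It has degree $m$ and index $\epsilon_1+\dots+\epsilon_m$. Each tableau $\tau$ prescribes orders of magnitude for the coordinates in \eqref{chart}. Put $w(r,i)=2\tau(r,i)-2r+1$ and
\begin{equation}\label{scale}
a_{r1}=x_{r1}\,q^{-2w(r,1)},\qquad a_{ri}=x_{ri}\,q^{-w(r,i)}\quad(i\ge2).
\end{equation}
We write $\hat x_{r1}=x_{r1}$, and $\hat x_{ri}=x_{ri}^2$ for $i\ge2$.

\begin{lem}\label{lem-lead}
For the system \eqref{example} and the gain $F=F(a)$ given by \eqref{scale}, the coefficient of $s^{m-k}$ in $\varphi_F$, $1\le k\le m$, has the form
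\[
\sigma_1\cdots\sigma_k\,q^{2k^2}\Bigl(\prod_{\tau(r,i)\le k}\hat x_{ri}+q^{-1}R_k(x,q^{-1})\Bigr),
\]
where $R_k$ is a polynomial with real coefficients.
\end{lem}

\begin{proof}
We have $F=U^t\diag(x_{11},\dots,x_{\ell1})U$, where the $\ell\times n$ matrix $U$ has entries
\[
U_{ri}=x_{r2}\cdots x_{ri}\,q^{-w(r,1)-\dots-w(r,i)}\quad(i\le\nu_r),\qquad U_{ri}=0\quad(i>\nu_r).
\]
A set used as a subscript of a matrix will select rows. Expansion into principal minors and the Cauchy--Binet formula show that the coefficient in question is
\begin{equation}\label{CB}
\sum_{|K|=k}\sigma_K\det(I+B_KFB_K^t)
=\sum_{|K|=k}\sigma_K\sum_{S\subset K}\ \sum_{|T|=|S|}\Bigl(\prod_{r\in T}x_{r1}\Bigr)\det(U_TB_S^t)^2 .
\end{equation}
Here $K\subset\{1,\dots,m\}$, $T\subset\{1,\dots,\ell\}$ and $\sigma_K=\prod_{j\in K}\sigma_j$. By Cauchy--Binet again, $\det(U_TB_S^t)$ is the sum of the monomials $\pm\prod_hU_{r_hi_h}B_{j_hi_h}$, where $i_1>i_2>\cdots$, the sequence $(r_h)$ is an ordering of $T$, the sequence $(j_h)$ is an ordering of $S$, and $i_h\le\nu_{r_h}$. With $p_l=\#\{h\mid i_h\ge l\}$, the exponent of $q$ in such a monomial is
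\[
E=\sum_h\Bigl(2i_hj_h-\sum_{l\le i_h}w(r_h,l)\Bigr)=\sum_{l=1}^n\ \sum_{h\le p_l}\bigl(2j_h-w(r_h,l)\bigr).
\]

Suppose first that $K=\{1,\dots,k\}$. By \eqref{tab} we have $\tau(r+1,l)\ge\tau(r,l)+2$, so $w(r,l)$ increases strictly with $r$. The $r_h$ are distinct, and the $j_h$ are distinct and at most $k$. Therefore
\begin{equation}\label{bound}
E\le\sum_l\sum_{r\le p_l}\bigl(2(k+1-r)-w(r,l)\bigr)=\sum_l\sum_{r\le p_l}\bigl(2k+1-2\tau(r,l)\bigr)\le k^2 .
\end{equation}
For the last step, note that the sum runs over a set of cells. The cells with $\tau\le k$ contribute $2k-1,\dots,3,1$, and all other cells contribute negative numbers.

Let $\lambda_r$ be the number of cells of row $r$ with $\tau\le k$. By \eqref{tab} the nonzero $\lambda_r$ form a strict partition of $k$. The second inequality in \eqref{bound} is an equality exactly when $(i_h)$ is this partition. The first is an equality exactly when, for each $l$,
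\[
\{r_1,\dots,r_{p_l}\}=\{1,\dots,p_l\},\qquad \{j_1,\dots,j_{p_l}\}=\{k+1-p_l,\dots,k\}.
\]
Since $p_{i_h}=h$, this means $r_h=h$ and $j_h=k+1-h$ for all $h$. So, among all $S\subset K$ and all $T$, exactly one monomial has $E=k^2$. Its square contributes the asserted leading term to \eqref{CB}, and every other product of two monomials has lower order in $q$.

Now let $K$ be any other set of size $k$, and put $\eta=\sum_{j\in K}j-\binom{k+1}2\ge1$. The increasing bijection $K\to\{1,\dots,k\}$ lowers the indices $j_h$ by at most $\eta$ in total. Hence \eqref{bound} gives $E\le k^2+2n\eta$. On the other hand $\sigma_K=\pm\sigma_1\cdots\sigma_k\,q^{-(4n+1)\eta}$. After division by $\sigma_1\cdots\sigma_kq^{2k^2}$, all terms belonging to $K$ thus have exponent at most $-\eta$.
\end{proof}

\begin{lem}\label{lem-real}
Consider the system \eqref{example} and the polynomials
\[
\varphi^\pm(s)=\prod_{k=1}^m\bigl(s\pm\sigma_kq^{4k-2}\bigr).
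\]
For all sufficiently large $q$ the system is nondegenerate for $\nu$, and each of $\varphi^+$ and $\varphi^-$ is assigned by exactly $d_\nu$ gains in $Z_\nu$, all of them simple. The gains assigning $\varphi^+$ are real and positive semidefinite of rank $\ell$. If $\nu_1\ge2$, none of the gains assigning $\varphi^-$ is real.
\end{lem}

\begin{proof}
The exponents in $|\sigma_k|q^{4k-2}=q^{-(4n-3)k-2}$ decrease strictly with $k$. So the coefficient of $s^{m-k}$ in $\varphi^\pm$ is $(\pm1)^k\sigma_1\cdots\sigma_kq^{2k^2}$ times a real polynomial in $q^{-1}$ with constant term $1$.

Fix a tableau $\tau$. By Lemma~\ref{lem-lead}, the equation $\varphi_F=\varphi^\pm$ becomes a real polynomial system in $x$ and $q^{-1}$, which at $q^{-1}=0$ reads
\[
\prod_{\tau(r,i)\le k}\hat x_{ri}=(\pm1)^k,\qquad k=1,\dots,m.
\]
For $\varphi^+$ this says that every $\hat x_{ri}$ equals $1$, and for $\varphi^-$ that every $\hat x_{ri}$ equals $-1$. In either case there are $2^{m-\ell}$ solutions. When the variables are ordered by $\tau$, the Jacobian matrix at each of them is triangular and nonsingular. By the implicit function theorem they extend to nonsingular solutions for large $q$. For $\varphi^+$ these are real, with all $x_{r1}>0$. For $\varphi^-$ and $\nu_1\ge2$ the coordinate $x_{12}$ is not real.

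All $|x_{ri}|$ tend to $1$, and different tableaux have different weights $w$. So for large $q$ we obtain $2^{m-\ell}g^\nu=d_\nu$ different points $a$. By Lemma~\ref{lem-chart} they give $d_\nu$ different simple solutions with the stated properties. Lemma~\ref{lem-finite} gives the rest.
\end{proof}

Our first theorem extends the solvability criterion of \cite[Theorem~3.5]{HRW}, which concerns unrestricted rank and generic polynomials.

\begin{thm}\label{premain}
If $\delta\le N$ in the symmetric case, or $\delta\le2N$ in the Hamiltonian case, then for generic $G$ Problem~\ref{problem} has a complex solution for every $\varphi\in\cP$. For larger $\delta$ no transfer function has this property.
\end{thm}

\begin{proof}
If $m>N$, then $\dim Z<\dim\cP$ and $\chi$ is not surjective. If $m\le N$, then $m$ has a strict partition $\nu=(n,n-1,\dots,n-\ell+2,\nu_\ell)$ with $\ell\le\rho$ and all parts at most $n$. Thus $Z_\nu\subset Z$. In the symmetric case $\cX^\circ$ is nonempty by Lemma~\ref{lem-real}. In the Hamiltonian case we apply \eqref{double} to the system of that lemma. The fiber over $\varphi^+(s^2)$ consists of the same $d_\nu$ points, so $\cX^\circ$ is nonempty by Lemma~\ref{lem-finite}. For every pair in $\cX^\circ$ we have $\chi(Z_\nu)=\cP$.
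\end{proof}

We turn to the critical case $m=N$. If $\chi$ is finite of degree $d$, it is a covering with $d$ sheets over a Zariski open subset of $\cP$. We call the monodromy group of this covering the \emph{Galois group} of $G$. It is also the Galois group of the normal closure of the field extension $\C(Z)/\C(\cP)$, see~\cite{Ha}. Note that $G$ is held fixed and only $\varphi$ varies.

\begin{thm}\label{main}
Let $1\le\rho\le n$. Let $\delta=N$ in the symmetric case and $\delta=2N$ in the Hamiltonian case, and put
\begin{equation}\label{formula}
d=d(n,\rho)=\frac{2^{N-\rho}\,N!}{n!\,(n-1)!\cdots(n-\rho+1)!}\ \prod_{n-\rho<i<j\le n}\frac{j-i}{j+i}.
\end{equation}
\begin{itemize}
\item[(1)] For generic $G$ and every $\varphi\in\cP$, Problem~\ref{problem} has exactly $d$ complex solutions, counted with multiplicity.
\item[(2)] If $\rho\ge2$, the Galois group of a generic $G$ is the symmetric group $S_d$. If moreover $n\ge3$, no solution can be expressed by radicals as a function of the coefficients of $\varphi$.
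\item[(3)] Let $\rho\ge2$ and consider the symmetric case. For every $\kappa\in\{-\delta,-\delta+2,\dots,\delta\}$ there are a nonempty open set $\mathcal U$ of real symmetric transfer functions of degree $\delta$ and index $\kappa$, and nonempty open sets $\mathcal V_0,\mathcal V_2,\dots,\mathcal V_d$ of real polynomials in $\cP$, with the following properties. For $G\in\mathcal U$ and $\varphi\in\mathcal V_k$, Problem~\ref{problem} has $d$ distinct solutions, and exactly $k$ of them are real. For $k=d$ they are all positive semidefinite. The pole polynomial of $G$ and the polynomial $\varphi$ each have $\delta$ distinct negative real zeros.
\item[(4)] Let $\rho\ge2$. Statement {\rm(3)} holds for real Hamiltonian transfer functions, with the index omitted and with ``purely imaginary'' in place of ``negative real''.
\end{itemize}
\end{thm}

For $\rho=n$, formula \eqref{formula} reduces to \eqref{dn}, and part (1) is the main theorem of~\cite{HRW}. Some other values are $d(n,1)=2^{n-1}$, $d(3,2)=16$, $d(4,2)=160$, $d(5,2)=1792$ and $d(5,3)=56320$. For $n\ge2$ the number $d$ is even. As nonreal solutions come in conjugate pairs, an instance with real data and $d$ distinct solutions has an even number of real ones. Parts (3) and (4) therefore realize every value that is not excluded by parity.

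From now on $m=N$ and $\nu=(n,n-1,\dots,n-\rho+1)$. Then $Z_\nu\subset Z$, and both varieties are irreducible of dimension $N$. Hence $Z_\nu=Z$ and $d_\nu=d$. The remaining work is to show that, outside a set of codimension two, at most two solutions come together.

We begin with the Jacobian of $\chi$. Put $M=H+BFB^t$ and $A=\Omega^{-1}M$. By Newton's identities, the quantities $\pi_k=\frac1{ek}\tr A^{ek}$, $1\le k\le m$, are coordinates on $\cP$. Their differentials are
\begin{equation}\label{dpi}
d\pi_k=\tr(Y_k\,dM),\qquad Y_k=A^{ek-1}\Omega^{-1}.
\end{equation}
The matrix $A^j\Omega^{-1}$ is a palindromic product containing $j+1$ factors $\Omega^{-1}$. So the $Y_k$ are symmetric, while for $e=2$ and even $j$ the matrix $A^j\Omega^{-1}$ is skew-symmetric. For a subspace $\cT\subset\Sym(n)$ with basis $Q_1,\dots,Q_m$ let
\begin{equation}\label{jac}
J(M,B)=\det\bigl(\tr(B^tY_kB\,Q_l)\bigr)_{k,l=1}^m .
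\end{equation}
If $\cT$ is the tangent space of $Z$ at a smooth point $F$, this is the Jacobian determinant of $\chi$ at $F$. In the next two lemmas $M$ and $B$ are independent variables.

\begin{lem}\label{lem-cyclic}
If $A$ is cyclic, then $J(M,\cdot)$ is not the zero polynomial. The matrices $M$ for which $A$ is not cyclic form a set of codimension at least two in $\Sym(\delta)$.
\end{lem}

\begin{proof}
Let $v$ be a cyclic vector of $A^t$, put $W=(A^t)^e$, and write $\det(sI-A)=\psi(s^e)$. We have $\Omega^{-1}W=A^e\Omega^{-1}$. Given polynomials $f_1,\dots,f_n$, let $B$ have the columns $f_i(W)v$. Then
\[
\tr(B^tY_kB\,Q)=v^tA^{ek-1}\Omega^{-1}g_Q(W)v,\qquad g_Q=\sum_{i,j}Q_{ij}f_if_j .
\]
Suppose that this vanishes for $k=1,\dots,m$. Then $v^tA^j\Omega^{-1}g_Q(W)v=0$ for all $0\le j<\delta$, because for $e=2$ and even $j$ the matrix $A^j\Omega^{-1}g_Q(W)$ is skew-symmetric. Since $v$ is cyclic, we get $g_Q(W)v=0$, and then $g_Q(W)=0$. Hence $\psi$ divides $g_Q$. It is enough to choose the $f_i$ so that this happens for no nonzero $Q\in\cT$.

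The numbers $2^i+2^j$, $i\le j$, are distinct. So the polynomials $h_Q(y)=\sum Q_{ij}y^{2^i+2^j}$ with $Q\in\cT$ form a space of dimension $m$. Choose a point $y_0$ where the Wronskian of this space is nonzero. Then reduction modulo $(y-y_0)^m$ is injective on the space. By continuity, so is reduction modulo $\varepsilon^m\psi((y-y_0)/\varepsilon)$ for small $\varepsilon\ne0$. The polynomials $f_i(z)=(y_0+\varepsilon z)^{2^i}$ therefore have the required property.

If $A$ is not cyclic, then $M-\alpha\Omega$ vanishes on a two-dimensional subspace for some $\alpha\in\C$. For fixed $\alpha$ and a fixed subspace, these $M$ form an empty set or an affine subspace of codimension $2\delta-1$. The scalar and the subspace vary in a family of dimension $1+2(\delta-2)=2\delta-3$. This proves the second assertion.
\end{proof}

\begin{lem}\label{lem-irr}
Suppose that $A$ has $\delta$ distinct eigenvalues and that $\cT$ contains a matrix of rank at least three. Then $J(M,\cdot)$ is an irreducible polynomial. On a dense open subset of its zero set the following holds.
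\begin{itemize}
\item[$(*)$] The matrix in \eqref{jac} has rank $m-1$. If $\xi$ spans its left kernel and $Y=\sum_k\xi_kY_k$, then $YB$ has rank $n$.
\end{itemize}
\end{lem}

\begin{proof}
Let $e=1$. Eigenvectors $v_1,\dots,v_m$ of $A$ are orthogonal with respect to $\Omega$ and can be scaled so that $\Omega^{-1}=\sum v_iv_i^t$. We put $E_i=v_iv_i^t$ and $z_i=\beta_i=B^tv_i$.

Let $e=2$. The eigenvalues are nonzero and come in pairs $\pm\alpha_i$, with eigenvectors $v_i,w_i$. Two eigenvectors are orthogonal with respect to $\Omega$ unless their eigenvalues add up to zero. After scaling, $\Omega^{-1}=\sum(v_iw_i^t-w_iv_i^t)$. We put $E_i=v_iw_i^t+w_iv_i^t$ and $z_i=(\beta_i,\gamma_i)=(B^tv_i,B^tw_i)$.

In both cases $Y_k=\sum_i\alpha_i^{ek-1}E_i$, where $Av_i=\alpha_iv_i$. By the Vandermonde determinant, the $Y_k$ and the $E_i$ are bases of the same space. A combination $\sum\lambda_iE_i$ is invertible if all $\lambda_i$ are nonzero. The vectors $z_1,\dots,z_m$ are linear coordinates on the space of matrices $B$, and $J(M,\cdot)$ is a nonzero constant multiple of
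\[
\Delta(z_1,\dots,z_m)=\det\bigl(\beta_i^tQ_l\gamma_i\bigr)_{i,l=1}^m ,
\]
where $\gamma_i$ stands for $\beta_i$ if $e=1$.

Take $Q\in\cT$ of rank at least three. The quadratic form $\beta^tQ\beta$ is irreducible, so its multiples are the only quadratic forms that vanish on its zero cone. As $\beta$ runs through this cone, the functionals $Q'\mapsto\beta^tQ'\beta$ on $\cT$ therefore span the annihilator of $Q$, which has dimension $m-1$. Choose general points $\beta_1,\dots,\beta_m$ on the cone and put $\gamma_i=\beta_i$. Any $m-1$ of the corresponding functionals are independent. Also, the $\beta_i$ span $\C^n$, since $m=N\ge n$. At this point $\Delta=0$, the relation among the $m$ functionals is unique up to a factor, and all its coefficients are nonzero. So $Y$ is invertible and $B$ has rank $n$, which gives $(*)$. Condition $(*)$ is Zariski open in the zero set. It remains to prove irreducibility.

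Keep the chosen $z_2,\dots,z_m$ and let $z_1$ vary. Then $\Delta$ becomes a nonzero multiple of $\beta_1^tQ\gamma_1$, which is an irreducible quadratic form in $z_1$. The polynomial $\Delta$ is homogeneous of degree two in each $z_i$, so its irreducible factors are homogeneous in each $z_i$. It follows that $z_1$ occurs in exactly one factor, and that this factor is not repeated. Permuting the $z_i$ changes $\Delta$ only by a sign. Hence the same holds for each $z_i$, and the factors define a partition of $\{1,\dots,m\}$ that is invariant under $S_m$.

Such a partition has either one block or $m$ blocks. If it had $m$ blocks, the form $\beta_1^tQ\gamma_1$ would be independent of $Q$ up to a scalar. This is impossible, because the matrices of rank at least three are dense in $\cT$ and $\dim\cT>1$. So $\Delta$ is irreducible.
\end{proof}

\begin{lem}\label{lem-branch}
Let $\rho\ge2$. For generic $(H,B)$ there is an algebraic subset $\Sigma\subset\cP$ of codimension at least two with the following property. For each $\varphi\notin\Sigma$, either all $d$ solutions are simple, or $d-2$ solutions are simple and one has multiplicity two.
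\end{lem}

\begin{proof}
If $n=2$, then $Z=\Sym(2)$ and $d=2$, and we may take $\Sigma=\emptyset$. Let $n\ge3$. If $\rho=n$, put $Z'=Z=\Sym(n)$. If $\rho<n$, let $Z'$ be the manifold of matrices of rank exactly $\rho$. Its complement in $Z$ has codimension $n-\rho+1\ge2$, and its tangent space at $F$ consists of the quadratic forms that vanish on $\ker F$. In both cases each tangent space of $Z'$ contains matrices of rank $\min(n,2\rho)\ge3$.

Let $\cR\subset\cX^\circ\times Z'$ be the set of critical points of $\Phi$. In the coordinates $(M,B,F)$, and with a local frame of the tangent bundle of $Z'$, it is the hypersurface $J=0$. For generic $M$ the eigenvalues of $A$ are distinct, as \eqref{example} and \eqref{double} show. By Lemma~\ref{lem-cyclic}, the points of $\cR$ at which $A$ has a multiple eigenvalue form a set of codimension at least two in $\cX^\circ\times Z'$. They are therefore nowhere dense in $\cR$.

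Call a point of $\cR$ \emph{good} if $(*)$ holds, $dJ\ne0$, and $\Phi|_{\cR}$ is an immersion there. The first two conditions are Zariski open. They hold on a dense subset of $\cR$ by Lemma~\ref{lem-irr}, applied for each fixed $(M,F)$. The third condition holds generically on each component of $\cR$, because $\Phi$ is finite. So the good points form a dense open subset of $\cR$.

At a good point $d\Phi$ has corank one. In suitable local coordinates
\[
\Phi(y_1,\dots,y_c)=(y_1,\dots,y_{c-1},f(y)),
\]
and $J$ is a unit times $\partial f/\partial y_c$. The kernel of $d\Phi$ is not tangent to $\cR$, and $dJ\ne0$. Hence $\partial^2f/\partial y_c^2\ne0$, so a good point is a solution of multiplicity two.

Let $\cD$ be the closure of $\Phi(\cR)$, which is a hypersurface in $\cX^\circ\times\cP$. Let $\Sigma'$ be the closure of the union of three sets: the singular locus of $\cD$, the image of the points of $\cR$ that are not good, and the image of $\cX^\circ\times(Z\setminus Z')$. Then $\Sigma'$ has codimension at least two. We claim that a point $(H,B,\varphi)\notin\Sigma'$ has at most one critical preimage.

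Let $(H,B,F)$ be such a preimage. It is good, so the image of $d\Phi$ is a hyperplane, and this hyperplane contains the image of the tangent space of $\cR$. By dimension, it is the tangent space of $\cD$ at $(H,B,\varphi)$. In particular it does not depend on the choice of the critical preimage. We compute its equation. By \eqref{dpi},
\[
\dot\pi_k=\tr\bigl(Y_k(\dot H+\dot BFB^t+BF\dot B^t+B\dot FB^t)\bigr).
\]
With $\xi$ and $Y$ as in $(*)$, we have $\tr(YB\dot FB^t)=0$ for every tangent vector $\dot F$. So the hyperplane consists of the vectors $(\dot H,\dot B,\dot\pi)$ with
\[
\sum_k\xi_k\dot\pi_k=\tr(Y\dot H)+2\tr(\dot B^tYBF).
\]
It thus determines the pair $(Y,\,YBF)$ up to a common nonzero factor. As $B$ is given and $YB$ has rank $n$, it determines $F$. This proves the claim.

For generic $(H,B)$, the fiber of $\Sigma'$ over $(H,B)$ has codimension at least two in $\cP$. This fiber is the required set $\Sigma$.
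\end{proof}

\begin{rem}
The hypothesis $\rho\ge2$ cannot be removed from Theorem~\ref{main}(2). Let $\rho=1$ and $\delta=n$. A generic symmetric transfer function is $\sum_jb_jb_j^t/(s+\alpha_j)$, where the $b_j$ form a basis of $\C^n$. For $F=uu^t$ we have
\[
\frac{\varphi_F(s)}{\prod_j(s+\alpha_j)}=1+\sum_j\frac{(b_j^tu)^2}{s+\alpha_j}.
\]
So all solutions are obtained by extracting square roots of residues.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{main}]
(1) In the proof of Theorem~\ref{premain} we saw that $\cX^\circ$ is nonempty for both symmetries. Since $Z_\nu=Z$ and $d_\nu=d$, the assertion follows from Lemma~\ref{lem-finite}.

(2) Fix a generic pair $(H,B)$, with $\Sigma$ as in Lemma~\ref{lem-branch}. The polynomials that have a solution which is not simple form a proper algebraic subset $D\subset\cP$. A general affine line $L\subset\cP$ misses $\Sigma$ and meets $D$ in finitely many points. By Bertini's theorem \cite[Th\'eor\`eme~6.3]{Jo}, the preimage of a general hyperplane under a morphism from an irreducible variety is irreducible, provided the image has dimension at least two. Repeated application shows that $\chi^{-1}(L)$ is irreducible. Hence the monodromy group over $L\setminus D$ is transitive.

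This group is generated by loops around the points of $L\cap D$. By Lemma~\ref{lem-branch} each such loop fixes at least $d-2$ solutions, so it acts trivially or as a transposition. A transitive subgroup of $S_d$ generated by transpositions is $S_d$. If $n\ge3$, then $d\ge2^{N-\rho}\ge8$, so $S_d$ is not solvable. The entries of $F$ generate the field $\C(Z)$, and hence they do not all lie in a radical extension of $\C(\cP)$.

(3) Choose signs with $\epsilon_1+\dots+\epsilon_m=\kappa$, and take the system and the polynomials $\varphi^\pm$ of Lemma~\ref{lem-real}. After a shift $s\mapsto s+c$ with large $c>0$, the poles of the system and the zeros of $\varphi^\pm$ are negative. The solutions are unchanged.

We will use the following observation. Suppose that real data $(G,\varphi)$ have $d$ simple solutions, exactly $k$ of them real. Then the same is true for all nearby real data. Indeed, the $d$ solutions persist by the implicit function theorem, real ones stay real and nonreal ones stay nonreal. By Lemma~\ref{lem-finite} there are no others. A positive semidefinite solution of rank $\rho$ also stays positive semidefinite, since it moves within $Z$.

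The real points of a nonempty Zariski open subset of $\cX$ are dense among all real pairs. Keeping $\Omega$ fixed, we may therefore perturb $(H,B)$ to a real pair for which the conclusion of Lemma~\ref{lem-branch} holds. If the perturbation is small, its transfer function $G_0$ has $\delta$ distinct negative poles and index $\kappa$. Moreover $G_0$ has $d$ simple positive semidefinite solutions for $\varphi^+$, and $d$ simple nonreal solutions for $\varphi^-$. Let $D$ and $\Sigma$ be the sets belonging to $G_0$. We may assume $\Sigma\subset D$.

The real monic polynomials of degree $m$ with distinct negative zeros form a connected open subset of $\R^m$. It stays connected when we remove $\Sigma$, whose real points have dimension at most $m-2$. Join $\varphi^-$ to $\varphi^+$ in the remaining set by a polygonal path with vertices outside $D$. This path meets $D$ only finitely often. Between the crossings the number of real solutions is constant and even. At a crossing $d-2$ solutions are simple, and each of them stays real or stays nonreal nearby. So the number of real solutions changes by at most two. It starts at $0$ and ends at $d$. Hence for each even $k$ with $0\le k\le d$ there is a polynomial $\varphi_k$ on the path with $d$ simple solutions, exactly $k$ of them real. We take $\varphi_d=\varphi^+$. By the observation above, sufficiently small neighborhoods $\mathcal U$ of $G_0$ and $\mathcal V_k$ of $\varphi_k$ have all the required properties.

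(4) Apply \eqref{double} to the shifted system from (3), with any choice of signs. The result is a real Hamiltonian system with $2m$ distinct purely imaginary poles. Its solutions for $\varphi^\pm(s^2)$ are those of the symmetric system for $\varphi^\pm$, and they are simple. Perturb $(H',B')$ to a real pair for which the conclusion of Lemma~\ref{lem-branch} holds with $e=2$. The path argument of (3) now applies to the connected open set of polynomials $\psi(s^2)$, where $\psi$ is real with distinct negative zeros. The zeros of these polynomials are distinct and purely imaginary. The pole polynomials of all nearby real Hamiltonian systems lie in the same open set. This completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BA} R.~R. Bitmead and B.~D.~O. Anderson, The matrix Cauchy index: properties and applications, \emph{SIAM J. Appl. Math.} 33 (1977), 655--672.

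\bibitem{BB} R.~W. Brockett and C.~I. Byrnes, Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint, \emph{IEEE Trans. Automat. Control} 26 (1981), 271--284.

\bibitem{BS} C.~I. Byrnes and P.~K. Stevens, Global properties of the root-locus map, in \emph{Feedback Control of Linear and Nonlinear Systems}, Lecture Notes in Control and Inform. Sci. 39, Springer, 1982.

\bibitem{EG1} A. Eremenko and A. Gabrielov, Pole placement by static output feedback for generic linear systems, \emph{SIAM J. Control Optim.} 41 (2002), 303--312.

\bibitem{EG2} A. Eremenko and A. Gabrielov, Degrees of real Wronski maps, \emph{Discrete Comput. Geom.} 28 (2002), 331--347.

\bibitem{Fu} W. Fulton, \emph{Intersection Theory}, Springer, 1984.

\bibitem{GKZ} I.~M. Gelfand, M.~M. Kapranov and A.~V. Zelevinsky, \emph{Discriminants, Resultants, and Multidimensional Determinants}, Birkh\"auser, 1994.

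\bibitem{Ha} J. Harris, Galois groups of enumerative problems, \emph{Duke Math. J.} 46 (1979), 685--724.

\bibitem{HRW} U. Helmke, J. Rosenthal and X. Wang, Output feedback pole assignment for transfer functions with symmetries, \emph{SIAM J. Control Optim.} 45 (2006), 1898--1914. Numbering as in arXiv:math/0511112.

\bibitem{HM} R. Hermann and C.~F. Martin, Applications of algebraic geometry to systems theory, Part I, \emph{IEEE Trans. Automat. Control} 22 (1977), 19--25.

\bibitem{HS} C.~J. Hillar and F. Sottile, Complex static skew-symmetric output feedback control, \emph{SIAM J. Control Optim.} 51 (2013). Numbering as in arXiv:1111.3501.

\bibitem{HB} H. Hiller and B. Boe, Pieri formula for $SO_{2n+1}/U_n$ and $Sp_n/U_n$, \emph{Adv. Math.} 62 (1986), 49--67.

\bibitem{HSS} B. Huber, F. Sottile and B. Sturmfels, Numerical Schubert calculus, \emph{J. Symbolic Comput.} 26 (1998), 767--788.

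\bibitem{Jo} J.-P. Jouanolou, \emph{Th\'eor\`emes de Bertini et applications}, Birkh\"auser, 1983.

\bibitem{KRW} M. Kim, J. Rosenthal and X. Wang, Pole placement and matrix extension problems: a common point of view, \emph{SIAM J. Control Optim.} 42 (2004), 2078--2093.

\bibitem{MH} R. Mahony and U. Helmke, System assignment and pole placement for symmetric realisations, \emph{J. Math. Systems Estim. Control} 8 (1998).

\bibitem{Mu} D. Mumford, \emph{Algebraic Geometry I: Complex Projective Varieties}, Springer, 1976.

\bibitem{Pr} P. Pragacz, Algebro-geometric applications of Schur $S$- and $Q$-polynomials, in \emph{Topics in Invariant Theory}, Lecture Notes in Math. 1478, Springer, 1991, 130--191.

\bibitem{Pu} K. Purbhoo, A marvellous embedding of the Lagrangian Grassmannian, arXiv:1403.0984.

\bibitem{RS} J. Rosenthal and F. Sottile, Some remarks on real and complex output feedback, \emph{Systems Control Lett.} 33 (1998), 73--80.

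\bibitem{So} F. Sottile, Some real and unreal enumerative geometry for flag manifolds, \emph{Michigan Math. J.} 48 (2000), 573--592.

\bibitem{Th} R.~M. Thrall, A combinatorial problem, \emph{Michigan Math. J.} 1 (1952), 81--88.

\end{thebibliography}
\end{document}
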